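\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}

\begin{document}

\title{Arbitrary data-driven bandwidths for linear models with dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests in the linear model when the errors are stationary and satisfy Hannan's condition, and the covariance of the least squares estimator is estimated by tapering. The bandwidth may depend on the data in any way, provided that it tends to infinity and is $o(n)$. We show that the covariance estimator can then be inconsistent. However, for the triangular, trapezoidal and similar kernels it can only err upwards, and the largest Wald statistic over all bandwidths is still asymptotically chi-square. Consistency is restored when Hannan's condition is strengthened by a fourfold logarithm, and no smaller weight suffices. With the rectangular kernel, the type-I error rate can tend to one along a subsequence, even if the errors have moments of all orders.
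\end{abstract}

\section{Introduction}

Consider the regression model
\[Y=X\beta+\epsilon,\]
where the error process is strictly stationary and independent of the design. Hannan \cite{H} proved that the least squares estimator is asymptotically normal under a projective condition involving second moments only. Building on \cite{CD}, Caron \cite{C} showed that a tapered estimator of the limiting covariance matrix is consistent in the same setting, and corrected the Student and Fisher tests accordingly. The bandwidth in that theorem is deterministic. In the simulations of \cite{C}, on the other hand, it is read off the graph of the residual autocovariances, and the kernel is a trapezoid chosen to be close to the rectangular one. The package described in \cite{CDM} offers both kernels, with manual or automatic selection of the bandwidth.

A choice made by eye is an unspecified function of the data. We therefore ask: \emph{under Hannan's condition, do the tests keep their level for every random bandwidth $\hat h_n$ such that $\hat h_n\to\infty$ and $\hat h_n/n\to0$ in probability?}

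Earlier work on random bandwidths proves consistency, under stronger assumptions on the errors or on the selection rule. Andrews \cite{A} treats plug-in rules under cumulant conditions. De Jong and Davidson \cite{DD} treat near-epoch dependent errors and bandwidths of the same order in probability as a deterministic sequence. Politis \cite{Po} analyses a specific rule based on the correlogram. With second moments only, Liu and Wu \cite{LW} reach all deterministic bandwidths $o(n)$, under a physical dependence condition that implies Hannan's. Unrestricted inspection of bandwidths is called snooping by Armstrong and Koles\'ar \cite{AK}, who show that it calls for larger critical values in nonparametric regression. All our statements concern a fixed error distribution; for size control over classes of distributions, see \cite{PP}.

Our answer has three parts, which to our knowledge are new. First, for a class of kernels containing the trapezoid, the level is preserved with no further assumption and no change of critical value. This cannot be deduced from consistency, because the estimator may diverge. Second, consistency for all bandwidth choices holds under a condition that reads, for martingale differences,
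\[\E\big(\epsilon_0^2\,\log\log\log\log(|\epsilon_0|+e^{e^e})\big)<\infty,\]
and this weight is optimal. Third, for the rectangular kernel the answer is negative.

The positive results rest on L\'epingle's inequality \cite{L}, applied to martingale paraproducts (see \cite{KZ} for related estimates). The inconsistency is a stationary relative of Monroe's example \cite{M} of a martingale whose quadratic sums along refining partitions are unbounded. Two of the four logarithms come from the covering arguments used by Taylor \cite{T} for the exact variation of Brownian motion.

Section 2 recalls Hannan's theorem. Section 3 contains the results on the covariance estimator, and Section 4 the tests and the counterexamples. The proofs are in Section 5.

\section{Hannan's theorem}

\subsection{Notations and definitions}

The design $X=(x_{i,j})$ is an $n\times p$ matrix, with $p$ fixed. We condition on it throughout and so treat it as deterministic. For a random design, our limits hold conditionally on $X$, almost surely.

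The errors are $\epsilon_i=\epsilon_0\circ\mathbb T^i$, where $\mathbb T$ is an invertible, bimeasurable, probability preserving map, and $\epsilon_0$ is centered and square integrable. Let $\F_i=\mathbb T^{-i}\F_0$ be a non-decreasing filtration such that $\F_{-\infty}$ is trivial and $\epsilon_0$ is $\F_\infty$-measurable. Then $\mathbb T$ is ergodic on $\F_\infty$. We write
\[P_j(Z)=\E(Z|\F_j)-\E(Z|\F_{j-1}),\qquad \gamma(k)=\E(\epsilon_0\epsilon_k),\qquad \Gamma_n=[\gamma(j-l)]_{1\le j,l\le n}.\]
The $\mathbb L^q$ norm of a random variable is $\|\cdot\|_q$, and the operator norm of a matrix is $\|\cdot\|$. For a symmetric matrix, $\|A_-\|$ stands for $\max(0,-\lambda_{\min}(A))$. Iterated logarithms are denoted by $L_1(x)=\max(1,\log x)$ and $L_{k+1}=L_1\circ L_k$.

\subsection{Hannan's Central Limit Theorem}

Hannan's condition on the errors is
\begin{equation}
\Theta:=\sum_{a\in\mathbb Z}\|P_0(\epsilon_a)\|_2<\infty. \tag{C1}
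\end{equation}
It implies that $\sum_k|\gamma(k)|\le\Theta^2$, so there is a continuous spectral density $f$. Let $d_j(n)$ be the Euclidean norm of column $j$ of $X$, and $D(n)=\mathrm{diag}(d_j(n))$. The design is assumed to satisfy, for all $j,l$ and all $k\ge0$:
\begin{itemize}
\item[(C2)] $d_j(n)\to\infty$;
\item[(C3)] $\max_{i\le n}|x_{i,j}|/d_j(n)\to0$;
\item[(C4)] $\sum_{i\le n-k}x_{i,j}x_{i+k,l}/(d_j(n)d_l(n))$ has a limit $\rho_{j,l}(k)$;
\item[(C5)] $R(0)=[\rho_{j,l}(0)]$ is positive definite.
\end{itemize}
Put $\Psi=D(n)(X^tX)^{-1}X^t$, so that the least squares estimator satisfies $D(n)(\hat\beta-\beta)=\Psi\epsilon$.

\begin{theo}[\cite{H}; see also {\cite[Theorem 2.1]{C}}]\label{th:H}
Under (C1)--(C5), the matrix $\Psi\Gamma_n\Psi^t$ converges to a matrix $C$, and $D(n)(\hat\beta-\beta)$ converges in distribution to $\mathcal N(0,C)$.
\end{theo}

\section{Estimation of the covariance matrix}

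Let $\hat\epsilon=Y-X\hat\beta$ and $\hat\gamma^*_k=n^{-1}\sum_{j\le n-|k|}\hat\epsilon_j\hat\epsilon_{j+|k|}$. The estimator of \cite{C}, with kernel $K$ and bandwidth $h$, is
\[C^K_n(h)=\Psi\,\Big[K\Big(\frac{j-l}{h}\Big)\hat\gamma^*_{j-l}\Big]_{1\le j,l\le n}\Psi^t .\]
Let $\mathcal L$ be the space of compactly supported Lipschitz functions whose derivative has bounded variation. Our class of kernels is
\[\K=\{K\in\mathcal L:\ K\text{ is even and }K(0)=1\}.\]
It contains the triangular kernel $K_\triangle(x)=(1-|x|)_+$, the trapezoid $5K_\triangle(x)-4K_\triangle(x/0.8)$ of \cite{C}, and the Parzen and Tukey--Hanning kernels. It does not contain the rectangular kernel $K_\square(x)=\one_{|x|\le1}$. In superscripts we write $\triangle$ and $\square$ for these two kernels.

An \emph{admissible range} is a sequence of intervals $\HH_n=[\hl_n,\hu_n]$ with $1\le\hl_n\to\infty$ and $\hu_n=o(n)$. If $\hat h_n\to\infty$ and $\hat h_n/n\to0$ in probability, then $\PP(\hat h_n\in\HH_n)\to1$ for some admissible range. Statements that are uniform over admissible ranges therefore cover all such selection rules.

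\begin{theo}\label{th:lower}
Assume (C1)--(C5). For every $K\in\K$ and every admissible range,
\begin{align}
&\E\sup_{h\in\HH_n}\big\|C_n^K(h)-C_n^\triangle(h)\big\|\longrightarrow0,\label{eq:same}\\
&\E\sup_{h\in\HH_n}\big\|\big(C_n^K(h)-C\big)_-\big\|\longrightarrow0.\label{eq:lower}
\end{align}
\end{theo}

Thus all kernels of $\K$, positive definite or not, give asymptotically the same estimate at every bandwidth, and this estimate is never too small.

\begin{Rem}\label{rem:det}
The proof also shows that $\E\|C_n^K(h_n)-C\|\to0$ for every deterministic $h_n\to\infty$ with $h_n=o(n)$, both for $K\in\K$ and for $K=K_\square$. The failures described in Section 4 are therefore caused by the selection of the bandwidth alone.
\end{Rem}

To exclude overestimation we need the following condition:
\begin{equation}
\sum_{a\in\mathbb Z}\Big\|P_0(\epsilon_a)\sqrt{L_4\big(|a|+|P_0(\epsilon_a)|\big)}\Big\|_2<\infty. \tag{C1$^*$}
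\end{equation}

\begin{theo}\label{th:cons}
Assume (C1$^*$) and (C2)--(C5). For every $K\in\K$ and every admissible range,
\[\E\sup_{h\in\HH_n}\big\|C_n^K(h)-C\big\|\longrightarrow0.\]
\end{theo}

\begin{Rem}\label{rem:cond}
For martingale differences, (C1$^*$) means $\E(\epsilon_0^2L_4(|\epsilon_0|))<\infty$. If $\epsilon_0\in\mathbb L^q$ for some $q>2$, then (C1$^*$) is equivalent to $\sum_a\sqrt{L_4(|a|)}\,\|P_0(\epsilon_a)\|_2<\infty$. To see this, split according to whether $|P_0(\epsilon_a)|$ exceeds a large power of $1+|a|$, and use $\|P_0(\epsilon_a)\|_q\le2\|\epsilon_0\|_q$. By Theorem \ref{th:counter} below, $L_4$ is optimal in both cases.
\end{Rem}

\section{Tests and counterexamples}

\subsection{Tests}

Let $S\subset\{1,\dots,p\}$ have $p_0$ elements, and consider the hypothesis $H_0$: $\beta_j=0$ for all $j\in S$. Put $Z_n=(d_j(n)\hat\beta_j)_{j\in S}$. The Wald statistic is
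\[\Xi_n(h)=Z_n^t\,\big(C_n^K(h)_S\big)^{-1}Z_n,\]
where the subscript $S$ denotes the principal submatrix indexed by $S$. We take the least favourable convention $\Xi_n(h)=+\infty$ when this submatrix is not positive definite. For $p_0=1$, $\Xi_n(h)$ is the square of the corrected Student statistic.

\begin{theo}\label{th:test}
Assume (C1)--(C5) and that $C$ is positive definite. Let $K\in\K$ and let $\HH_n$ be an admissible range. Under $H_0$,
\[\sup_{h\in\HH_n}\Xi_n(h)\xrightarrow[n\to\infty]{\mathcal D}\chi^2_{p_0}.\]
Consequently, if $\hat h_n\to\infty$ and $\hat h_n/n\to0$ in probability, and $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\chi^2_{p_0}$, then $\limsup_n\PP(\Xi_n(\hat h_n)>q_{1-\alpha})\le\alpha$.
\end{theo}

So the asymptotic level is exactly $\alpha$ even if one tries every bandwidth in $\HH_n$ and reports the smallest $p$-value.

\subsection{Counterexamples}

The location model $Y_i=\beta+\epsilon_i$ suffices. In this model $C=\sum_k\gamma(k)$.

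\begin{theo}\label{th:counter}
Let $\varphi:[0,\infty)\to[1,\infty)$ be non-decreasing, with $\varphi(x)=o(L_4(x))$ as $x\to\infty$. Choose one of the following properties:
\begin{itemize}
\item[(A)] $(\epsilon_i)$ is a martingale difference sequence and $\E(\epsilon_0^2\varphi(|\epsilon_0|))<\infty$;
\item[(B)] $\epsilon_0$ has moments of all orders and $\sum_a\sqrt{\varphi(|a|)}\,\|P_0(\epsilon_a)\|_2<\infty$.
\end{itemize}
There exist an error process as in Section 2, satisfying (C1), $C>0$ and the chosen property, and an admissible range with $\hu_n^2/n\to0$, for which the following hold in the location model.
\begin{itemize}
\item[(i)] Along a subsequence, $\sup_{h\in\HH_n}C_n^K(h)\to\infty$ in probability for every $K\in\K$.
\item[(ii)] Let $\hat h_n$ be an integer of $\HH_n$ giving the smallest positive value of $C_n^\square(h)$, or $\hl_n$ if no value is positive. Along a subsequence, $\PP(C_n^\square(\hat h_n)>0)\to1$ and $C_n^\square(\hat h_n)\to0$ in probability. Along this subsequence, the test based on $K_\square$ and $\hat h_n$ rejects the true hypothesis $\beta=0$ with probability tending to one.
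\end{itemize}
\end{theo}

\begin{Rem}
In case (B), every deterministic sequence $h_n\in\HH_n$ satisfies the bandwidth condition of \cite[Theorem 3.1]{C}, which only requires $h_n^2/n\to0$ when fourth moments exist. That theorem therefore does not extend to random bandwidths, even within its own range. The sample sizes in the construction are far too large for simulation, and (ii) says nothing against any particular automatic rule.
\end{Rem}

\section{Proofs}

The letter $\kappa$ denotes finite constants, which may depend on the kernel and may change from line to line. For finitely supported sequences $u,v$, a function $\psi$ and an integer $c$, put
\[Q_h^\psi(v)=\sum_{s,t}\psi\Big(\frac{s-t}h\Big)v_sv_t,\qquad
\Pi_h^{\psi,c}(u,v)=\sum_su_sH_s(h),\qquad H_s(h)=\sum_{t<s}\psi\Big(\frac{s+c-t}h\Big)v_t .\]

\subsection{Martingale inequalities}

In this subsection, $u$ and $v$ are square integrable martingale difference sequences for the same filtration, each supported by a finite deterministic interval. We write $\sigma(u)^2=\sum_s\E u_s^2$. Three known results are used.
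\begin{itemize}
\item[-] L\'epingle's inequality \cite{L}: if $\mathcal V^4$ is the supremum of $\sum_I|\sum_{t\in I}v_t|^4$ over all families of disjoint intervals $I$, then $\|\mathcal V\|_2\le\kappa\sigma(v)$.
\item[-] The $2$-smoothness of $L^4$ \cite[Section 2]{Pi}: martingale differences $D_s$ with values in a space $L^4(\nu)$ satisfy $\E\|\sum_sD_s\|^2\le3\sum_s\E\|D_s\|^2$.
\item[-] Skorokhod's embedding \cite[Theorem 14.16]{K}: the partial sums of $v$ have the joint law of a Brownian motion sampled at non-decreasing stopping times, the last of which has mean $\sigma(v)^2$.
\end{itemize}
For any predictable sequence $H_s$ with values in $L^4(\nu)$, it follows that
\begin{equation}\label{eq:transform}
\E\Big\|\sum_su_sH_s\Big\|^2\le3\sum_s\E\big(u_s^2\|H_s\|^2\big),\qquad
\E\Big\|\sum_su_sH_s\Big\|\le7\sigma(u)\,\big\|\max_s\|H_s\|\big\|_2 .
\end{equation}
For the second bound, let $H_s^*=\max_{t\le s}\|H_t\|$ and $N_k=\sum_{s\le k}u_sH_s/H_s^*$, with $0/0=0$. Abel summation gives $\|\sum u_sH_s\|\le2\max_sH^*_s\max_k\|N_k\|$. Doob's inequality and the first bound give $\E\max_k\|N_k\|^2\le12\sigma(u)^2$, and we conclude by Cauchy--Schwarz.

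We apply \eqref{eq:transform} with the norm
\[\|F\|_U=\Big(\int_U\big(|F(h)|^4+|hF'(h)|^4\big)\frac{dh}h\Big)^{1/4},\qquad U=(0,\infty)\ \text{ or }\ U=[g,2g].\]
This is the norm of a subspace of an $L^4$ space. The Sobolev inequality in the variable $\log h$ gives $\sup_U|F|\le\kappa\|F\|_U$. If $\psi\in\mathcal L$, then $\dot\psi(x)=-x\psi'(x)$ has bounded variation, and $hH_s'(h)$ is obtained from $H_s(h)$ by replacing $\psi$ with $\dot\psi$.

\begin{lem}\label{lem:para}
If $\psi\in\mathcal L$ and $\psi(0)=0$, then uniformly in $c$,
\[\E\sup_{h>0}|\Pi_h^{\psi,c}(u,v)|\le\kappa\,\sigma(u)\sigma(v).\]
Without the supremum, the bound holds for each $h>0$ and every compactly supported $\psi$ of bounded variation.
\end{lem}

\begin{proof}
Fix $s$, and put $x=s+c$ and $V(y)=\sum_{t<s,\,t\le y}v_t$. The measure $d\psi$ gives mass zero to $\{0\}$ and to each open half-line. Hence
\[H_s(h)=\int V(x-hy)\,d\psi(y)=\int\big(V(x-hy)-V(x-h\,\mathrm{sgn}\,y)\big)\,d\psi(y).\]
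The same formula holds for $hH_s'(h)$ with $d\dot\psi$, taking $\dot\psi$ right-continuous.

Fix $y\neq0,\pm1$, and cut $(0,\infty)$ at the powers of $|y|$. As $h$ runs through a geometric progression of ratio $|y|$, the increments of $V$ above are taken over disjoint intervals. Therefore
\[\int_0^\infty|V(x-hy)-V(x-h\,\mathrm{sgn}\,y)|^4\,\frac{dh}h\le\big|\log|y|\big|\;\mathcal V^4 .\]
The measures $|d\psi|$ and $|d\dot\psi|$ are compactly supported and dominated by $\kappa\,dy+|y||d\psi'|$, so they integrate $|\log|y||^{1/4}$. Minkowski's inequality yields $\|H_s\|_{(0,\infty)}\le\kappa\mathcal V$ for all $s$. We conclude by \eqref{eq:transform} and L\'epingle's inequality.

For a fixed $h$, Abel summation gives $|H_s(h)|\le\kappa\mathcal V$, and we use \eqref{eq:transform} in $\mathbb R$.
\end{proof}

\begin{lem}\label{lem:bounded}
Suppose that $u$ and $v$ are each supported by an interval of $n$ integers. Suppose that $\|u_s\|_2\le\alpha$ and $\|v_s\|_2\le\alpha'$ for all $s$, and that one of these two bounds also holds in $\mathbb L^\infty$. If $\psi\in\mathcal L$ and $1\le H\le n$, then uniformly in $c$,
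\[\E\sup_{1\le h\le H}|\Pi_h^{\psi,c}(u,v)|\le\kappa\,\alpha\alpha'\,n\,(H/n)^{1/4}.\]
Without the supremum, the bound holds for each $h\in[1,H]$ and every compactly supported $\psi$ of bounded variation.
\end{lem}

\begin{proof}
Let $g\le H$ be a power of two and $U=[g,2g]$. For $h\in U$, the sum $H_s(h)$ only involves indices in a window of length $\kappa g$ around $s+c$. By Abel summation, $\|H_s\|_U\le\kappa O_s$, where $O_s$ is the maximum of $|\sum_{t\in I}v_t|$ over the subintervals $I$ of this window.

If $u$ is bounded, Doob's inequality gives $\E O_s^2\le\kappa g\alpha'^2$. The first bound of \eqref{eq:transform} then gives $\E\|\sum u_sH_s\|_U\le\kappa\alpha\alpha'\sqrt{ng}$.

If $v$ is bounded, note that each of the $n$ windows lies in one of at most $\kappa n/g$ intervals of length $\kappa g$. Burkholder's inequality gives $\E\max_sO_s^4\le\kappa(n/g)g^2\alpha'^4$. The second bound of \eqref{eq:transform} then gives $\E\|\sum u_sH_s\|_U\le\kappa\alpha\sqrt n\,\alpha'(ng)^{1/4}$.

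Both bounds are at most $\kappa\alpha\alpha'n(g/n)^{1/4}$, and we sum over $g$. The argument for a fixed $h$ is the same, in $\mathbb R$.
\end{proof}

The next two lemmas are needed only for Theorem \ref{th:cons}.

\begin{lem}\label{lem:part}
For any deterministic partitions $\pi_1,\dots,\pi_J$ of $\mathbb Z$ into intervals,
\[\E\max_{l\le J}\sum_{I\in\pi_l}\Big(\sum_{t\in I}v_t\Big)^2\le\kappa L_3(J)\,\sigma(v)^2 .\]
\end{lem}

\begin{proof}
\emph{Step 1.} Let $W$ be a Brownian motion with respect to some filtration. For each $l\le J$, let $(\Delta_{l,i})_i$ be its increments along a finite non-decreasing sequence of stopping times in $[0,1]$. We show that
\begin{equation}\label{eq:BM}
\E\max_{l\le J}\sum_i\Delta_{l,i}^2\le\kappa L_3(J).
\end{equation}
The argument is equally valid conditionally on the $\sigma$-algebra at time $0$.

Put $\mu^2=L_1(J)$. Optional stopping gives $\E\prod_i\cosh(\mu\Delta_{l,i})\le e^{\mu^2/2}$ for each $l$. Since $\log\cosh x\ge\frac13\min(x^2,1)$, Jensen's inequality gives
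\[\E\max_l\sum_i\min(\Delta_{l,i}^2,\mu^{-2})\le3\mu^{-2}\big(\log J+\mu^2/2\big)\le9/2 .\]

It remains to treat the increments larger than $1/\mu$. For $k\ge0$ and $0\le j<2^k$, let $O_{k,j}$ be the oscillation of $W$ on $[j2^{-k},(j+2)2^{-k}]$. Assign the label $(k,j)$ to a time interval if its length is in $(2^{-k-1},2^{-k}]$ and its left end is in $[j2^{-k},(j+1)2^{-k})$. Its increment is then at most $O_{k,j}$. For a given $l$, each label is used at most twice. Hence, for any $\Lambda>0$ and all $l$,
\[\sum_i\Delta_{l,i}^2\one_{|\Delta_{l,i}|>1/\mu}\le2\Lambda+2\sum_{k,j}O_{k,j}^2\one\{O_{k,j}^2>\max(\Lambda2^{-k},\mu^{-2})\}.\]
The variables $2^{k/2}O_{k,j}$ have a common Gaussian tail. For an absolute constant $c_0>0$, the mean of the last sum is therefore at most
\[\kappa\sum_{k\ge0}\exp\big(-c_0\max(\Lambda,2^k\mu^{-2})\big)\le\kappa L_2(J)e^{-c_0\Lambda}+\kappa .\]
Taking $\Lambda=L_3(J)/c_0$ proves \eqref{eq:BM}.

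\emph{Step 2.} Assume $\sigma(v)=1$ and embed $v$ in $W$. The last stopping time $\tau$ has mean $1$. Let $I_0=[0,1]$ and $I_k=[2^{k-1},2^k]$ for $k\ge1$, and let $\mathcal G_k$ be the $\sigma$-algebra at the left end of $I_k$. Let $S_k^2$ be the maximum in the statement, computed after intersecting every time interval with $I_k$. By Minkowski's inequality, the square root of the maximum in the statement is at most $\sum_kS_k$.

The variable $S_k$ is $\mathcal G_{k+1}$-measurable. By \eqref{eq:BM} and scaling,
\[\E(S_k^2|\mathcal G_k)\le\kappa L_3(J)\,2^k\one\{k=0\text{ or }\tau>2^{k-1}\}.\]
It follows that $\sum_k\E(S_k|\mathcal G_k)\le\kappa\sqrt{L_3(J)(1+\tau)}$. By orthogonality,
\[\Big\|\sum_k\big(S_k-\E(S_k|\mathcal G_k)\big)\Big\|_2^2\le\sum_k\E S_k^2\le\kappa L_3(J)\,\E(1+\tau).\]
Together these give $\|\sum_kS_k\|_2^2\le\kappa L_3(J)$.
\end{proof}

\begin{lem}\label{lem:L4}
For $h_0>0$ and $m\ge1$, we have $\E\sup_{h_0\le h\le mh_0}Q_h^\triangle(v)\le\kappa L_4(m)\,\sigma(v)^2$.
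\end{lem}

\begin{proof}
We have $K_\triangle((s-t)/h)=\int_0^1\one\{\lfloor s/h+y\rfloor=\lfloor t/h+y\rfloor\}\,dy$. So $Q_h^\triangle$ is an average over $y$ of sums of squares along deterministic partitions. In particular it is a nonnegative quadratic form. By Lemma \ref{lem:part}, its maximum over $J$ given bandwidths has mean at most $\kappa L_3(J)\sigma(v)^2$.

Let $\bar K(x)=\int_0^1K_\triangle(2^{-y}x)\,dy$, which belongs to $\K$. For $h_0\le h\le mh_0$,
\[Q_h^{\bar K}(v)=\int_0^1Q^\triangle_{2^yh}(v)\,dy\le\int_0^1\max_{0\le j\le1+\log m/\log2}Q^\triangle_{2^{j+y}h_0}(v)\,dy .\]
The right side does not depend on $h$, and its mean is at most $\kappa L_4(m)\sigma(v)^2$. Finally, $Q_h^\triangle(v)-Q_h^{\bar K}(v)=2\Pi_h^{K_\triangle-\bar K,0}(v,v)$, and Lemma \ref{lem:para} applies to this difference.
\end{proof}

\subsection{Theorem \ref{th:lower}}

\begin{proof}
\emph{Reduction to a fixed frequency.} Let $f^{*K}_{n,h}(\lambda)=(2\pi)^{-1}\sum_{|k|<n}K(k/h)\hat\gamma_k^*\cos(k\lambda)$. Define $\hat\gamma_k$ and $f^K_{n,h}$ in the same way from the true errors. As in \cite{C}, we write
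\[C_n^K(h)-\Psi\Gamma_n\Psi^t=\int_{-\pi}^\pi\big(f^{*K}_{n,h}(\lambda)-f(\lambda)\big)G_n(\lambda)\,d\lambda,\qquad G_n(\lambda)=\Psi\,[\cos((j-l)\lambda)]_{j,l}\,\Psi^t .\]
The matrix $G_n(\lambda)$ is positive semi-definite. Moreover, $\int\mathrm{tr}\,G_n=2\pi\,\mathrm{tr}(\Psi\Psi^t)$ converges to $2\pi\,\mathrm{tr}\,R(0)^{-1}$.

Let $P_X$ be the orthogonal projection on the columns of $X$, and let $\Sigma$ be the shift matrix. For $k\ge0$, we have $n(\hat\gamma^*_k-\hat\gamma_k)=\epsilon^tA\epsilon$ with $A=(I-P_X)\Sigma^k(I-P_X)-\Sigma^k$. This matrix has rank at most $2p$ and norm at most $2$. Its singular value decomposition and the bound $\|\Gamma_n\|\le\Theta^2$ give
\begin{equation}\label{eq:res}
\E|\hat\gamma_k^*-\hat\gamma_k|\le4p\Theta^2/n .
\end{equation}
Only $O(\hu_n)=o(n)$ lags are involved, so $f^{*K}_{n,h}$ may be replaced by $f^K_{n,h}$ uniformly in $h$. It is thus enough to show that, uniformly in $\lambda$,
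\begin{equation}\label{eq:goal}
\E\sup_{h\in\HH_n}|f^K_{n,h}(\lambda)-f^\triangle_{n,h}(\lambda)|\to0,\qquad
\E\sup_{h\in\HH_n}\big(f^\triangle_{n,h}(\lambda)-f(\lambda)\big)_-\to0 .
\end{equation}

\emph{Decomposition.} Put $m_{a,s}=P_s(\epsilon_{s+a})$. For each $a$, this is a stationary martingale difference sequence in $s$. We have
\[\epsilon_i=\sum_am_{a,i-a},\qquad 2\pi f(\lambda)=\sum_{a,b}\cos((a-b)\lambda)\,\E(m_{a,0}m_{b,0}).\]
Let $\omega$ be either of the two sequences $\cos(i\lambda)\one_{1\le i\le n}$ and $\sin(i\lambda)\one_{1\le i\le n}$. Then $2\pi f_{n,h}^K(\lambda)=n^{-1}\sum_\omega Q_h^K((\omega_i\epsilon_i)_i)$.

Put $u^a_s=\omega_{s+a}m_{a,s}$. For two arrays $u=(u^a)$ and $v=(v^b)$, define
\[\mathcal O_h^\psi(u,v)=\frac2n\sum_{a,b}\Pi_h^{\psi,a-b}(u^a,v^b).\]
We expand $Q_h^K$, separate the products $u^a_su^b_t$ with $s=t$, and use that $K$ is even. This gives
\begin{equation}\label{eq:dec}
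2\pi f^K_{n,h}(\lambda)=\sum_{a,b}K\Big(\frac{a-b}h\Big)\cos((a-b)\lambda)\,\frac1n\sum_{s:\,1\le s+a,\,s+b\le n}m_{a,s}m_{b,s}\;+\;\sum_\omega\mathcal O_h^K(u,u).
\end{equation}
All these series converge absolutely, by (C1).

Denote the first term of \eqref{eq:dec} by $\mathcal D_h(\lambda)$. We apply the $\mathbb L^1$ ergodic theorem to each pair $(a,b)$, and then dominated convergence with the summable bound $\kappa\|m_{a,0}\|_2\|m_{b,0}\|_2$. For any bounded $K$ that is continuous at $0$ with $K(0)=1$, we get
\begin{equation}\label{eq:diag}
\E\sup_{\lambda}\sup_{h\ge\hl_n}|\mathcal D_h(\lambda)-2\pi f(\lambda)|\to0 .
\end{equation}

\emph{Truncation.} For $T\ge1$, let
\[m'_{a,s}=P_s\big(m_{a,s}\one_{|a|+|m_{a,s}|\le T}\big),\qquad m''_{a,s}=m_{a,s}-m'_{a,s},\qquad
\eta(T)=\sum_a\big\|m_{a,0}\one_{|a|+|m_{a,0}|>T}\big\|_2 .\]
Then $\sum_a\|m'_{a,0}\|_\infty\le6T^2$ and $\sum_a\|m''_{a,0}\|_2\le\eta(T)$. By (C1), $\eta(T)\to0$ as $T\to\infty$.

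Let $u=u'+u''$ be the corresponding decomposition. We have
\[\mathcal O_h^\psi(u,u)-\mathcal O_h^\psi(u'',u'')=\mathcal O_h^\psi(u',u)+\mathcal O_h^\psi(u'',u').\]
Lemma \ref{lem:bounded} therefore gives, for $\psi\in\mathcal L$ and $1\le H\le n$,
\begin{equation}\label{eq:mixed}
\E\sup_{1\le h\le H}|\mathcal O_h^\psi(u,u)-\mathcal O_h^\psi(u'',u'')|\le\kappa\,\Theta T^2(H/n)^{1/4}.
\end{equation}

For $\psi=K-K_\triangle$, Lemma \ref{lem:para} gives $\E\sup_h|\mathcal O_h^\psi(u'',u'')|\le\kappa\eta(T)^2$. We combine this with \eqref{eq:dec}--\eqref{eq:mixed}, taking $H=\hu_n$, and let $n\to\infty$ and then $T\to\infty$. This proves the first limit in \eqref{eq:goal}.

For the second limit, put $e_i=\sum_a(u'')^a_{i-a}$. Expanding as in \eqref{eq:dec}, we obtain
\begin{equation}\label{eq:pos}
\E\sup_{h>0}\Big|\mathcal O_h^\triangle(u'',u'')-\frac1nQ_h^\triangle(e)\Big|\le\frac1n\sum_{a,b}\sum_s\E|(u'')^a_s(u'')^b_s|\le\eta(T)^2 .
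\end{equation}
Since $Q_h^\triangle(e)\ge0$, it follows that $\E\sup_h(\mathcal O_h^\triangle(u'',u''))_-\le\eta(T)^2$. We conclude as before. The two limits in \eqref{eq:goal} give \eqref{eq:same} and \eqref{eq:lower}.

Finally, let $h_n$ be deterministic and $K\in\K\cup\{K_\square\}$. The last assertions of Lemmas \ref{lem:para} and \ref{lem:bounded} give $\E|\mathcal O_{h_n}^K(u,u)|\le\kappa\Theta T^2(h_n/n)^{1/4}+\kappa\eta(T)^2$. With \eqref{eq:dec} and \eqref{eq:diag}, this proves Remark \ref{rem:det}.
\end{proof}

\subsection{Theorem \ref{th:cons}}

\begin{proof}
By \eqref{eq:same}, \eqref{eq:dec} and \eqref{eq:diag}, it suffices to show that $\E\sup_{h\in\HH_n}|\mathcal O_h^\triangle(u,u)|\to0$ uniformly in $\lambda$. The truncation level will now depend on the bandwidth.

For $j\ge1$, define $T_j$ by $L_4(T_j)=2^j$, and let $U_j=[nT_{j+1}^{-12},nT_j^{-12}]\cap[1,\infty)$. Truncate at $T=T_j$. Since $\sqrt{Q_h^\triangle}$ is a translation invariant seminorm, Minkowski's inequality and Lemma \ref{lem:L4} give
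\[\E\sup_{h\in U_j}\frac1nQ_h^\triangle(e)\le\kappa L_4(T_{j+1}^{12})\,\eta(T_j)^2\le\kappa2^j\eta(T_j)^2 .\]
With \eqref{eq:pos}, and \eqref{eq:mixed} for $H=nT_j^{-12}$, we obtain whenever $U_j$ is not empty
\begin{equation}\label{eq:Uj}
\E\sup_{h\in U_j}|\mathcal O_h^\triangle(u,u)|\le\kappa\big(\Theta T_j^{-1}+2^j\eta(T_j)^2\big).
\end{equation}

We have $\sum_j2^j\one_{x>T_j}\le2L_4(x)$. Another use of Minkowski's inequality gives
\[\Big(\sum_j2^j\eta(T_j)^2\Big)^{1/2}\le\sqrt2\sum_a\Big\|m_{a,0}\sqrt{L_4(|a|+|m_{a,0}|)}\Big\|_2<\infty .\]
So the bounds \eqref{eq:Uj} are summable in $j$, and they depend neither on $n$ nor on $\lambda$. For every $j_0$, the range $\HH_n$ is contained in $\bigcup_{j\ge j_0}U_j$ when $n$ is large. The result follows.
\end{proof}

\subsection{Theorem \ref{th:test}}

\begin{proof}
By \eqref{eq:lower}, there are random variables $\delta_n\to0$ in probability such that $C_n^K(h)_S-(1-\delta_n)C_S$ is positive semi-definite for all $h\in\HH_n$. On the event $\{\delta_n<1\}$,
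\[\Xi_n(\hl_n)\le\sup_{h\in\HH_n}\Xi_n(h)\le(1-\delta_n)^{-1}Z_n^tC_S^{-1}Z_n .\]
Both bounds converge in distribution to $\chi^2_{p_0}$, by Theorem \ref{th:H} and Remark \ref{rem:det}.
\end{proof}

\subsection{Theorem \ref{th:counter}}

A random walk has a large sum of squared increments along a partition chosen with hindsight. We shall release its steps at predictable times, in such a way that one bandwidth picks out this partition. The error process will consist of rare bursts of this kind added to white noise.

\begin{lem}\label{lem:burst}
There is a constant $c_1>0$ with the following property. Let $r$ be large, $N=2^r$ and $M=2^{2^{N^2}}$. For each of two types, $+$ and $-$, there exist:
\begin{itemize}
\item[-] independent uniform signs $s_1,\dots,s_{N'}$, with $N'\le2N$;
\item[-] integer times $0=t_1<\dots<t_{N'}<M$, each $t_j$ being a function of $s_1,\dots,s_{j-1}$;
\item[-] an integer $h^*\in[N,M]$, which is a function of all the signs.
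\end{itemize}
For an integer $w\ge1$, put $\tilde h=w(3h^*+1)$. Put $y_i=s_j/w$ if $3wt_j\le i<3wt_j+w$ for some $j$, and $y_i=0$ otherwise. Then, with probability tending to one as $r\to\infty$, uniformly in $w$,
\[Q^K_{\tilde h}(y)\ge c_1N\log r\quad(\text{type }+,\text{ any fixed }K\in\K),\qquad Q^\square_{\tilde h}(y)\le-c_1N\log r\quad(\text{type }-).\]
\end{lem}

\begin{proof}
\emph{Step 1: a favourable partition.} Let $\xi_i,\xi_i'$, $1\le i\le N$, be independent uniform signs. For $I\subset\{1,\dots,N\}$, put
\[g(I)=\Big(\sum_{i\in I}\xi_i\Big)^2\quad(\text{type }+),\qquad g(I)=-\sum_{i,j\in I,\ i<j}\xi_i\xi'_j\quad(\text{type }-).\]
For $|I|$ large and $1\le x\le|I|^{1/2}$, we have
\begin{equation}\label{eq:tail}
\PP(g(I)\ge x|I|)\ge e^{-\kappa x}.
\end{equation}
For type $+$, this is the usual lower bound on binomial tails. For type $-$, split $I$ into a left part $I'$ and a right part $I''$ of almost equal sizes. Then
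\[g(I)=g(I')+g(I'')-\sum_{i\in I'}\xi_i\sum_{j\in I''}\xi'_j .\]
Changing the signs of $\xi'$ on $I'$ and of $\xi$ on $I''$ reverses $g(I')+g(I'')$ and leaves the product unchanged. So \eqref{eq:tail} follows from the binomial bound applied to the two independent factors.

Let $\Lambda=c_2\log r$, with $c_2>0$ so small that $e^{-2\kappa(\Lambda+1)}\ge r^{-1/4}$ for large $r$. Call a dyadic interval $I\subset\{1,\dots,N\}$ \emph{good} if $|I|=1$ or $g(I)\ge\Lambda|I|$. The maximal good intervals form a partition $\pi$.

Fix $j$, and let $q=\lfloor\sqrt r\rfloor$. For $0\le k\le q$, let $I_k$ be the dyadic interval of length $2^{kq}$ containing $j$. The variables $g(I_k\setminus I_{k-1})$, $1\le k\le q$, are independent. By \eqref{eq:tail} with $x=2(\Lambda+1)$, each is at least $(\Lambda+1)|I_k|$ with probability at least $r^{-1/4}$. A second moment computation gives
\[\E|g(I_k)-g(I_k\setminus I_{k-1})|\le3\sqrt{|I_k||I_{k-1}|}=3\cdot2^{-q/2}|I_k| .\]
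Hence $j$ is a singleton of $\pi$ with probability at most $(1-r^{-1/4})^q+3q2^{-q/2}$, which tends to $0$. Since $g\ge0$ on singletons, Markov's inequality shows that, with probability tending to one,
\begin{equation}\label{eq:gain}
\sum_{I\in\pi}g(I)\ge\Lambda N/2 .
\end{equation}

\emph{Step 2: coding the partition by one number.} Let $\iota(j)$ be the left end of the block of $\pi$ containing $j$. Let $\mu(k)$ be the left end of the longest good interval whose right end is $k$. Then $\mu(k)$ depends only on the signs of index at most $k$.

We have $\min_{k\ge j}\mu(k)=\iota(j)$. Indeed, $\mu(k)\ge\iota(k)\ge\iota(j)$ for $k\ge j$, with equality throughout when $k$ is the right end of the block of $j$. Put
\[\rho_i=(2N)^{N-i},\qquad z_j=\sum_{k<j}\rho_{\mu(k)},\qquad z=z_{N+1}.\]
Then $z_j$ depends only on the signs of index less than $j$, and $\rho_{\iota(j)}\le z-z_j\le N\rho_{\iota(j)}$. Consequently, for $1\le i,j\le N$,
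\begin{equation}\label{eq:code}
z_j+\rho_i\le z\iff i\ge\iota(j).
\end{equation}

\emph{Step 3: type $+$.} Take $s_j=\xi_j$ and $B=N^3$, and put
\[t_j-t_{j-1}=B^{2(z_j+\rho_{j-1})},\qquad h^*=B^{2z+1}.\]
By \eqref{eq:code}, the gap $t_j-t_{j-1}$ is at most $h^*/B$ if $j-1$ and $j$ are in the same block, and at least $Bh^*$ otherwise. So two points of the support of $y$ are at distance at most $2N^{-2}\tilde h$ if they come from the same block, and at least $B\tilde h/2$ otherwise. The kernel $K$ is Lipschitz with compact support, and $\sum_i|y_i|=N$. Hence, for large $r$,
\[Q^K_{\tilde h}(y)\ge\sum_{I\in\pi}g(I)-\kappa,\]
and \eqref{eq:gain} applies.

\emph{Step 4: type $-$.} Place $\xi_i$ at time $\rho_1-\rho_i$, then place $\xi_j'$ at time $\rho_1+z_j$. Take $h^*=z$. Two points of the support of $y$ are within distance $\tilde h$ exactly when the corresponding times are within distance $h^*$.

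Any two times of the same group are within distance $h^*$. The distance between the times of $\xi_i$ and $\xi'_j$ is $z_j+\rho_i$. By \eqref{eq:code},
\[Q^\square_{\tilde h}(y)=\Big(\sum_i\xi_i\Big)^2+\Big(\sum_j\xi'_j\Big)^2+2\sum_{i\ge j}\xi_i\xi_j'-2\sum_{I\in\pi}g(I).\]
The first three terms are $O(N)$ in $\mathbb L^1$, and \eqref{eq:gain} applies again.

For both types, $N\le z\le(2N)^N/2$. So $h^*\ge N$, and $h^*$ and all the times are less than $M$ for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:counter}]
\emph{Construction.} We choose integers $r_k\ge k$ inductively. Let $N_k$ and $M_k$ be the corresponding values of $N$ and $M$, and set
\[n_k=M_k^{2k+6},\qquad \sigma_k^2=\frac k{\log r_k},\qquad A_k=\sigma_k\sqrt{n_k/N_k},\qquad
w_k=\begin{cases}1&\text{in case (A)},\\ M_k^k&\text{in case (B)}.\end{cases}\]
Put also $A_0=w_0=n_0=1$. For fixed $k$ and large $r_k$, we have $L_4(n_k)\le2\log r_k$. Since $\varphi=o(L_4)$, we can require
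\begin{equation}\label{eq:choice}
\sigma_k^2\varphi(n_k)\le4^{-k},\qquad A_k\ge2A_{k-1},\qquad M_k\ge n_{k-1}.
\end{equation}
Two more requirements, which also hold for $r_k$ large, are added in \eqref{eq:small}. The admissible range is given by $\hl_n=k$ and $\hu_n=4M_k^{k+1}$ for $n_k\le n<n_{k+1}$. It satisfies $\hu_n^2/n\le16M_k^{-4}\to0$.

Let $\zeta^{(0)}$ be a sequence of independent uniform signs. For $k\ge1$, let $\zeta^{(k)}$ be the stationary regenerative sequence whose independent cycles are as follows. A cycle has length $n_k$ or $n_k+1$, with equal probabilities. Independently of its length, it carries the values $A_ks_j$ at the positions $3w_kt_j$, and zeros elsewhere. Here $(s_j,t_j)$ is given by Lemma \ref{lem:burst} with $r=r_k$, of type $+$ for even $k$ and of type $-$ for odd $k$. The sequences $\zeta^{(k)}$ are independent. Define
\[\epsilon_i^{(k)}=\frac1{w_k}\sum_{0\le a<w_k}\zeta^{(k)}_{i-a},\qquad\epsilon_i=\sum_{k\ge0}\epsilon_i^{(k)} .\]
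For $k\ge1$, we have
\[\E(\zeta_0^{(k)})^2\le2\sigma_k^2,\qquad \PP(\epsilon^{(k)}_0\ne0)\le2N_kw_k/n_k\le M_k^{-k}.\]
So the series defining $\epsilon_i$ converges in $\mathbb L^2$ and almost surely has finitely many nonzero terms.

\emph{The assumptions hold.} For $k\ge1$, the age of the current cycle and the signs revealed so far in it form a finite, irreducible, aperiodic Markov chain. Let $\F_i$ be generated by all these chains and by $\zeta^{(0)}$, up to time $i$.

If $Z$ depends on finitely many of the chains at finitely many times, then $\E(Z|\F_{-i})\to\E Z$ in $\mathbb L^1$, because a finite product of such chains is again irreducible and aperiodic. By density, $\F_{-\infty}$ is trivial.

The times $t_j$ are predictable, so each $\zeta^{(k)}$ is a martingale difference sequence for $(\F_i)$. Hence $P_0(\epsilon_a)=\sum_kw_k^{-1}\zeta_0^{(k)}\one_{0\le a<w_k}$. By \eqref{eq:choice},
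\[\sum_a\sqrt{\varphi(|a|)}\,\|P_0(\epsilon_a)\|_2\le\sqrt{\varphi(0)}+\sum_{k\ge1}\sqrt{2\sigma_k^2\varphi(n_k)}<\infty .\]
In particular, (C1) holds. All the $\epsilon^{(k)}$ have nonnegative autocovariances, and $C=\sum_k\E(\zeta_0^{(k)})^2$ lies in $[1,2]$.

In case (A), $\epsilon$ is a martingale difference sequence. If $k\ge1$ is the largest index with $\epsilon_0^{(k)}\neq0$, then $|\epsilon_0|\le2A_k\le n_k$. Thus
\[\E\big(\epsilon_0^2\varphi(|\epsilon_0|)\big)\le\varphi(1)+8\sum_{k\ge1}\sigma_k^2\varphi(n_k)<\infty .\]
In case (B), $|\epsilon_0^{(k)}|\le A_k/w_k\le M_k^3$. So $\|\epsilon_0^{(k)}\|_q\le M_k^{3-k/q}$, which is summable in $k$ for every $q$.

\emph{The lower levels.} From now on, $n=n_k$ and $\hu=\hu_n$, and sequences are restricted to $[1,n]$. Let $e=\sum_{l<k}\epsilon^{(l)}$. This process is bounded and does not depend on $r_k$. Write $\gamma_e(j)$ and $\hat\gamma_j(e)$ for its true and empirical autocovariances.

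For $j\ge w_{k-1}$, we have $\gamma_e(j)=0$. Moreover, $\sum_ie_ie_{i+j}$ is then a fixed finite linear combination of the sums $\sum_ie_i\zeta^{(l)}_{i+j-a}$, with $l<k$ and $a<w_l$. These are martingales with bounded increments. So $\|\hat\gamma_j(e)\|_2=O(n^{-1/2})$ as $r_k\to\infty$, uniformly in $j\ge w_{k-1}$. The finitely many other lags are covered by the ergodic theorem.

Since $\hu/\sqrt n=4M_k^{-2}$, we can therefore take $r_k$ so large that
\begin{equation}\label{eq:small}
\sum_{|j|\le k\hu}\E|\hat\gamma_j(e)-\gamma_e(j)|\le\frac1k,\qquad \frac{N_kA_k\hu\,\|e_0\|_\infty}n\le\frac1k .
\end{equation}

\emph{The sample of size $n_k$.} The levels $l>k$ vanish on $[1,n]$, except with probability at most $n_k\sum_{l>k}M_l^{-l}\to0$. Except with probability $O(\hu/n)$, no cycle of level $k$ starts within distance $\hu$ of $0$ or of $n$. In that case exactly one cycle starts in $[1,n]$, and its burst, of length at most $3w_kM_k\le\hu$, lies entirely in $[1,n]$.

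With probability tending to one, we thus have $\epsilon=e+A_ky$ on $[1,n]$, where $y$ is a translate of the sequence of Lemma \ref{lem:burst}. The signs of the burst are independent of its starting time, so that lemma applies. Its bandwidth $\tilde h$ is an integer of $\HH_n$.

Let $K\in\K\cup\{K_\square\}$. In the location model,
\[C_n^K(h)=\sum_{|j|<n}K(j/h)(1-|j|/n)\hat\gamma_j^* .\]
By \eqref{eq:res} and $\hu^2/n\to0$, this equals $n^{-1}Q_h^K(\epsilon)+o_\PP(1)$, uniformly in $h\le\hu$.

We expand $Q^K_{\tilde h}(e+A_ky)$. By the first bound in \eqref{eq:small} and $\sum_j|\gamma_e(j)|\le2$, the term $n^{-1}Q_{\tilde h}^K(e)$ is bounded in probability. By the second bound and $\sum_i|y_i|\le2N_k$, the cross term is at most $\kappa/k$ after division by $n$. Therefore
\[C_n^K(\tilde h)=\frac k{N_k\log r_k}\,Q^K_{\tilde h}(y)+O_\PP(1).\]
By Lemma \ref{lem:burst}, this tends to $+\infty$ in probability along even $k$ if $K\in\K$, which proves (i). It tends to $-\infty$ in probability along odd $k$ if $K=K_\square$.

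It remains to deduce (ii), with $k$ odd. By Remark \ref{rem:det}, $C_n^\square(\hl_n)\to C>0$ in probability. So, with probability tending to one, the function $h\mapsto C_n^\square(h)$ passes from a positive to a negative value on the integers of $\HH_n$. Its steps are at most $2\max_{k<j\le\hu}|\hat\gamma_j^*|$.

This maximum tends to $0$ in probability, for the following reasons.
\begin{itemize}
\item[-] By \eqref{eq:res}, we may replace $\hat\gamma_j^*$ by $\hat\gamma_j$.
\item[-] By Cauchy--Schwarz and $n^{-1}\sum_iA_k^2y_i^2\le2\sigma_k^2\to0$, we may replace $\hat\gamma_j$ by $\hat\gamma_j(e)$.
\item[-] By \eqref{eq:small}, we may replace $\hat\gamma_j(e)$ by $\gamma_e(j)$, and $0\le\gamma_e(j)\le\gamma(j)\to0$ as $j\to\infty$.
\end{itemize}
Hence a positive value of $C_n^\square(h)$ exists with probability tending to one, and the smallest one tends to $0$ in probability. When $\beta=0$, $\sqrt n\hat\beta$ converges in distribution to $\mathcal N(0,C)$ by Theorem \ref{th:H}. Thus $\Xi_n(\hat h_n)\to\infty$ in probability along this subsequence.
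\end{proof}

\end{document}
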